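# One Filter for All Risk Levels Below One Half: Simultaneous Near-Optimality in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-sensitive filter minimizes an exponential moment of its error energy, and it is designed for one risk level $\lambda$ and one horizon. We show that below $\lambda=1/2$ this choice can be avoided at a logarithmic price. Take any signal of known law and locally finite energy, observed in continuous time in independent white Gaussian noise of unit intensity. There is a single causal filter whose cost is within an additive logarithmic term of the optimum at every level in $[0,1/2)$ and every integer horizon. The threshold is exact. For every nonconstant random signal made of i.i.d. blocks from a finite set of step functions, two distinct levels can be served with loss sublinear in the horizon if and only if both are at most $1/2$. We also prove a lower bound on the error tail of every filter. When the optimal log-moment has a differentiable, strictly convex growth rate, the same single filter attains the optimal large-deviation exponent wherever that exponent has slope in $(0,1/2)$. The construction couples mirror descent recursions through a conservation law.

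## I. Introduction

Exponential cost criteria [1], [2] protect an estimator against rare large errors. Their parameter, the risk level, interpolates between mean-square and $H^\infty$ estimation. For Gaussian linear regression, stochastic gradient descent is the optimal predictor at level $1/2$ [3]. Azizan and Hassibi [4] put forward an extension to stochastic mirror descent (SMD) and non-Gaussian models, and remark that in the Gaussian prediction problem no larger level is feasible. This singles out one algorithm for one level. A designer would also like to know what is lost at the other levels, and whether a choice among them is necessary.

The existing theory treats one level at a time. Optimal filters are known for Gaussian signals [5], [6], and finite-dimensional risk-sensitive filters are known for some nonlinear models [7]. Already in the Gaussian case the gain depends on the level. Merhav [8] observed that the *noncausal* Wiener filter minimizes all exponential moments at once, and raised the corresponding question about the causal one. Nonlinear algorithms that combine mean-square and $H^\infty$ objectives were studied in [9].

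We determine when one causal filter can serve several levels, for signals observed in continuous time in white Gaussian noise.

- For an arbitrary signal law, one filter is optimal up to a logarithmic term at all levels below $1/2$ and all integer horizons (Theorem 2). To our knowledge this is new even for the Kalman model.
- For i.i.d. blocks from a finite set, a level above $1/2$ is incompatible with every other level (Theorem 5).
- Under a regularity assumption on the growth rate of the optimal cost, the filter of Theorem 2 also minimizes the probability of large errors on the exponential scale, throughout the corresponding range of thresholds (Corollary 8).

Several ingredients come from earlier work. The potential in Section II uses the logarithmic transformation of stochastic control [10], [11]. Pathwise identities of the kind we use appear for SMD in [4] and for the Bayes filter in [12]. Our rule for combining filters is a continuous-time form of exponential weights with individual learning rates [13], [14]. As in MetaGrad [14], every component is updated using the output of the combined algorithm. When all levels are zero, Theorem 3 is the familiar mixture bound for mismatched filtering [15], [16]. Duality between optimal tail probabilities and risk-sensitive costs is known in portfolio models [17]. We do not use the optimality theorem of [4].

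Section II gives the model and the conservation law. Section III contains the simultaneous optimality theorem and its converse. Section IV treats tail probabilities, and Section V concludes.

## II. Background

### A. The Model

Let $X$ be an $\mathbb R^d$-valued random signal that is square integrable on bounded intervals. We observe
$$dY_t=X_t\,dt+dB_t,$$
where $B$ is a standard Brownian motion independent of $X$. This includes parametric models $X_t=f(a_t,w)$ with any prior on $w$, as well as hidden Markov models. A *filter* is a progressively measurable functional $Z$ of $Y$.

Given a horizon $T$, let $\|\cdot\|$ be the norm of $L^2[0,T]$ and let the *prior* $\pi$ be the law of $X$ on $[0,T]$. Integrals without limits are over $[0,T]$. Let $W$ be the measure under which $Y$ is a Brownian motion, and put
$$\mathcal E(h)=\exp\Big(\int h\cdot dY-\tfrac12\|h\|^2\Big).$$
The law $P$ of $(X,Y)$ has density $\mathcal E(x)$ with respect to $\pi\otimes W$, where we take a jointly measurable version.

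### B. Risk-Sensitive Costs

The cost of $Z$ at level $\lambda>0$ is
$$R_{\lambda,T}(Z)=\frac1\lambda\log\mathbb E\,e^{\lambda\|X-Z\|^2},$$
and $R_{0,T}(Z)=\mathbb E\|X-Z\|^2$. Write $R^*_{\lambda,T}$ for the infimum over all filters. Both quantities are nondecreasing in $\lambda$. We also set
$$\Gamma_T(\lambda)=\lambda R^*_{\lambda,T}\quad(\Gamma_T(0)=0),\qquad \beta=1-2\lambda,$$
and drop $T$ when it is fixed.

A prior is *finite* if it is carried by a finite set $\mathcal X$ of step functions, each of positive mass. If $|X_t|\le A$, projecting $Z_t$ onto the ball of radius $A$ cannot increase the error. Thus only bounded filters matter for finite priors.

### C. A Conservation Law

Fix a finite prior and a level $\lambda\ge0$. For $\theta\in\mathbb R^{\mathcal X}$, define
$$G(\theta)=\log\sum_x\pi(x)e^{\theta_x-\beta\|x\|^2/2},\qquad 
\Phi(t,\theta)=\frac1\beta\log\mathbb E\,e^{\beta G(\theta+\xi^t)},$$
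where $\xi^t_x=\int_t^Tx\cdot dB'$ for an auxiliary Brownian motion $B'$. If $\beta=0$, take $\Phi=\mathbb E\,G(\theta+\xi^t)$. Put
$$u(t,\theta)=\sum_x x_t\,\partial_x\Phi(t,\theta).$$

The gradient $\nabla G$ is a probability vector and $\nabla^2G$ is bounded. Under the law tilted by $e^{\beta G}$, we have $\nabla\Phi=\mathbb E\nabla G$ and $\nabla^2\Phi=\mathbb E\nabla^2G+\beta\operatorname{Cov}(\nabla G)$. Hence $u$ is a convex combination of the values $x_t$, and it is Lipschitz in $\theta$, uniformly in $t$.

**Lemma 1 (Conservation Law).** *Let $I$ equal $Y$ plus a bounded adapted drift. Set $\theta_t(x)=\int_0^tx\cdot dI$ and $U_t=u(t,\theta_t)$. Then*
$$G(\theta_T)=\Gamma(\lambda)+\int U\cdot dI-\frac\beta2\|U\|^2.\tag{1}$$
*If $dI=dY-2\lambda Z\,dt$ for a bounded filter $Z$, then*
$$\sum_x\pi(x)\,\mathcal E(x)\,e^{\lambda\|x-Z\|^2}=e^{\Gamma(\lambda)}\,\mathcal E(U)\,e^{\lambda\|U-Z\|^2}.\tag{2}$$
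*Moreover $\Gamma(\lambda)=\Phi(0,0)$, and the feedback $Z=U$ defines an optimal filter $Z^*$.*

*Proof.* The function $e^{\beta\Phi}$, or $\Phi$ itself if $\beta=0$, solves a backward heat equation. Therefore, away from the finitely many jump times of the signals,
$$\partial_t\Phi+\frac12\sum_{x,x'}(x_t\cdot x'_t)\,\partial_x\partial_{x'}\Phi+\frac\beta2|u|^2=0.$$
Itô's formula gives (1) with $\Phi(0,0)$ in place of $\Gamma(\lambda)$. The logarithm of the left side of (2) is $G(\theta_T)+\lambda\|Z\|^2$, and
$$-2\lambda U\cdot Z-\tfrac\beta2|U|^2+\lambda|Z|^2=-\tfrac12|U|^2+\lambda|U-Z|^2 .$$
This gives (2), again with $\Phi(0,0)$.

Since $U$ is bounded, $\mathbb E_W\mathcal E(U)=1$. Integrating (2) shows that $\mathbb E e^{\lambda\|X-Z\|^2}\ge e^{\Phi(0,0)}$, with equality if $Z=U$. This feedback defines a filter, because the resulting equation for $\theta$ has Lipschitz coefficients. The claims follow for $\lambda>0$. For $\lambda=0$, direct computation shows that $\Phi(0,0)=0$ and that $U$ is the conditional mean. ∎

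We call $U$ the *recommendation* at level $\lambda$. It depends on the past outputs $Z$, whether or not those outputs followed the earlier recommendations.

For a linear model $X_t=a_t^Tw$, we have $\theta_t(x)=w^T\vartheta_t$ with
$$d\vartheta_t=a_t(dY_t-2\lambda Z_t\,dt),\qquad U_t=a_t^T\nabla\phi_t(\vartheta_t),$$
where $\phi_t(\vartheta)=\Phi(t,(w^T\vartheta)_w)$ is convex for $\lambda\le1/2$. This is a mirror descent recursion with dual potential $\phi_t$. At $\lambda=1/2$ and $Z=U$, the dual update is that of SMD for square loss.

## III. Main Results

### A. Simultaneous Risk-Sensitive Optimality

**Theorem 2.** *For every signal as in Section II-A there is a filter $\widehat Z$ on $[0,\infty)$ such that, for all $\lambda\in[0,1/2)$ and all integers $T\ge1$,*
$$R_{\lambda,T}(\widehat Z)\le R^*_{\lambda,T}+1+\frac8\beta\log\Big[(T+1)\big(R^*_{\lambda,T}+2\big)\Big(3+\log_2\frac1\beta\Big)\Big],\tag{3}$$
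*where $\beta=1-2\lambda$.*

The filter depends on the signal law, but not on $\lambda$ or $T$. If $R^*_{\lambda,T}$ grows at most polynomially in $T$, the loss at level $\lambda$ is $O(\log T)$. For a stable Gauss–Markov signal, for example, $\widehat Z$ has a cumulative mean-square error within $O(\log T)$ of the Kalman filter. It is also within $O(\log T)$ of the optimal risk-sensitive filter at each fixed level below $1/2$.

Theorem 2 comes from a statement that also permits uncertainty about the signal law. A *task* is a triple $(\pi_k,\lambda_k,T_k)$. Denote its cost by $R_k$ and its optimal cost by $R_k^*$.

**Theorem 3.** *Consider countably many tasks with arbitrary priors and levels $\lambda_k\in[0,1/2)$. Let $p_k>0$ satisfy $\sum_kp_k\le1$. There is one filter $Z$ such that*
$$R_k(Z)\le R_k^*+\frac{2}{1-2\lambda_k}\log\frac1{p_k}\qquad\text{for every }k.\tag{4}$$

The coefficient in (4) cannot be reduced at any level in $(0,1/2)$. To see this, take $K$ tasks whose priors are point masses at orthogonal step functions of norm $r$, with $p_k=1/K$. Each optimal cost is zero. The largest of the $K$ costs of any filter is at least the optimal cost for the uniform prior. By Lemma 1, that cost is
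$$\frac1{\lambda\beta}\log\mathbb E\Big(\frac1K\sum_ke^{rg_k-\beta r^2/2}\Big)^\beta,$$
with independent standard normal $g_k$. Keeping only the largest summand bounds the expectation below by $K^{1-\beta}\Pr(g_1+\beta r\ge\max_{k\ge2}g_k)$. As $r\to\infty$, the resulting lower bound on the cost tends to $(2/\beta)\log K$.

### B. Proof of Theorem 3

We first construct the filter explicitly for finitely many tasks with finite priors. Put $\beta_k=1-2\lambda_k>0$. Each task has a state $\theta^k$, starting at zero, and a weight $q_k$, starting at $p_k$. For $t<T_k$ they evolve by
$$
\begin{aligned}
d\theta^k_t(x)&=x_t\cdot(dY_t-2\lambda_kZ_t\,dt),\qquad U^k_t=u_k(t,\theta_t^k),\\
dq_k&=\beta_kq_k\,(U^k_t-Z_t)\cdot(dY_t-Z_t\,dt).
\end{aligned}\tag{5}
$$
They are frozen at time $T_k$. The output is
$$Z_t=\frac{\sum_{k:\,t<T_k}\beta_kq_kU^k_t}{\sum_{k:\,t<T_k}\beta_kq_k},\tag{6}$$
and it is zero after the last horizon. In the variables $(\theta^k,\log q_k)$ all coefficients are bounded and Lipschitz. The system therefore has a unique strong solution, and $Z$ is a bounded filter.

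By (6), the increments of the weights sum to zero. Thus $\sum_kq_k$ is constant, and $q_k(T_k)\le1$ on almost every path.

Fix a task, drop its index, and put $\Delta=U-Z$. Solving the equation for $q$ gives
$$\int\Delta\cdot(dY-Z\,dt)-\frac\beta2\|\Delta\|^2\le c,\qquad c=\frac1\beta\log\frac1p.$$
Let $\widetilde P=\mathcal E(U)\,W$. By Girsanov's theorem, $d\nu=dY-U\,dt$ defines a $\widetilde P$-Brownian motion. The last inequality becomes
$$\int\Delta\cdot d\nu+\Big(\frac12+\lambda\Big)\|\Delta\|^2\le c.\tag{7}$$
If $\lambda>0$, multiply by $2\lambda$ and exponentiate:
$$e^{\lambda\|\Delta\|^2}\le e^{2\lambda c}\exp\Big(-2\lambda\int\Delta\cdot d\nu-2\lambda^2\|\Delta\|^2\Big).$$
The last factor has $\widetilde P$-mean one. By the conservation law (2),
$$R(Z)=R^*+\frac1\lambda\log\widetilde{\mathbb E}\,e^{\lambda\|\Delta\|^2}\le R^*+2c.$$
If $\lambda=0$, then $U$ is the conditional mean and $\widetilde P$ is the true law of $Y$. Taking expectations in (7) gives $R(Z)-R^*=\mathbb E\|\Delta\|^2\le2c$. This proves (4) in the finite case.

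The argument shows where the threshold comes from. Departing from a recommendation costs $\lambda\|\Delta\|^2$ in the exponent. The evidence separating the two outputs accumulates as $\frac12\|\Delta\|^2$. The surplus, $\frac12-\lambda$, is half the learning rate in (5).

It remains to remove the finiteness assumptions. Let $f(v)=e^{\lambda v}$ for $\lambda>0$, and $f(v)=v$ for $\lambda=0$. Write $C(\pi,Z)=\mathbb Ef(\|X-Z\|^2)$, so that $C=f(R)$.

An *approximation* of $\pi$ consists of the following data:

- increasing compact sets $K_n\subset L^2[0,T]$ with $\pi(K_1)>0$ and $\pi(K_n)\to1$;
- Borel maps $x\mapsto[x]_n$ on $K_n$ with $\|[x]_n-x\|\le2^{-n}$.

We denote by $\pi^n$ the law of $[X]_n$ given $X\in K_n$.

**Lemma 4.**

*(a) Take countably many tasks, each with an approximation, and any sequence of filters $Z^n$. There is a filter $Z$ with $C_k(\pi_k,Z)\le\limsup_nC_k(\pi_k^n,Z^n)$ for all $k$.*

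*(b) Given a prior and finitely many levels, there is an approximation by finite priors along which the optimal costs converge to those of the given prior.*

*(c) The function $\lambda\mapsto R^*_{\lambda,T}$ is left-continuous.*

*Proof.* (a) Discard the tasks for which the upper limit is infinite, and fix one of the others. By Borel–Cantelli, $\mathcal E([x]_n)\to\mathcal E(x)$ almost everywhere for $\pi\otimes W$. Hence
$$\ell_n=\mathbf 1_{K_n}(x)\inf_{m\ge n}\mathcal E([x]_m)$$
increases to $\mathcal E(x)$, and $g=\int\ell_1\,d\pi$ is positive almost surely and integrable. The functional
$$A_n(Z)=\iint\ell_n\,f\big((\|x-Z\|-2^{-n})_+^2\big)\,d\pi\,dW$$
is convex, and $A_n(Z^m)\le C(\pi^m,Z^m)$ for $m\ge n$.

Take $n=1$. Since $K_1$ is bounded, the sequence $Z^m$ is eventually bounded in $L^2(g\,dW\otimes dt)$ on the horizon of this task. A diagonal subsequence converges weakly in each of these countably many Hilbert spaces.

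Apply Mazur's lemma in the product of the first $n$ spaces. It gives convex combinations $\overline Z^n$ of $\{Z^m:m\ge n\}$ within $2^{-n}$ of the weak limits in those spaces. They converge almost everywhere, and almost surely in every $L^2[0,T_k]$. Their limit $Z$, set to zero where it does not exist, is progressively measurable. By convexity,
$$A_n(\overline Z^n)\le\sup_{m\ge n}C(\pi^m,Z^m),$$
and Fatou's lemma proves (a).

(b) Choose compact sets $K_n$ by tightness, and let $\rho=\pi(\cdot\mid K_n)$. Then $\inf_ZC(\rho,Z)\le\inf_ZC(\pi,Z)/\pi(K_n)$.

Switching a filter off when its energy reaches $m$ increases its squared error by at most $\|x\|^2$, which is bounded on $K_n$. By dominated convergence, $\rho$ therefore has nearly optimal filters of bounded energy. For such a filter, $f(\|x-Z\|^2)$ is bounded and Lipschitz in $x$ on bounded sets. Also, the laws of $Y$ under signals $x$ and $x'$ differ by at most $\|x-x'\|$ in total variation.

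Thus mapping $K_n$ to a sufficiently fine finite net of step functions gives
$$\inf_ZC(\pi^n,Z)\le\frac{\inf_ZC(\pi,Z)}{\pi(K_n)}+\frac1n$$
at each of the given levels. This bounds the upper limit of the optimal costs. Part (a), applied along a subsequence to optimal filters, bounds the lower limit.

(c) Let $\lambda_m\uparrow\lambda$, and suppose that $r=\lim_mR^*_{\lambda_m}$ is finite. Choose $Z^n$ with $R_{\lambda_n}(Z^n)\le r+1/n$. Part (a), with $[x]_n=x$, gives a filter with $R_{\lambda_m}(Z)\le r$ for all $m$. Monotone convergence yields $R_\lambda(Z)\le r$. ∎

To finish the proof of Theorem 3, approximate each prior as in (b). Let $Z^n$ be the filter (5)–(6) for the first $n$ tasks, with priors $\pi^n_k$. The filter supplied by (a) satisfies (4). ∎

### C. Proof of Theorem 2

For integers $T\ge1$, $j\ge0$ and $k\ge1$, let $\lambda_{T,j,k}$ be the largest level in $[0,(1-2^{-j})/2]$ with $R^*_{\lambda,T}\le k$. We omit the triple if there is no such level. Otherwise the maximum exists by Lemma 4(c). Apply Theorem 3 to these tasks with weights
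$$p_{T,j,k}=\frac1{T(T+1)(j+1)(j+2)k(k+1)},$$
and call the resulting filter $\widehat Z$.

Given $\lambda$ and $T$ with $R^*_{\lambda,T}<\infty$, take $j=\lceil\log_2(1/\beta)\rceil$ and $k=\lfloor R^*_{\lambda,T}\rfloor+1$. The level $\lambda'=\lambda_{T,j,k}$ satisfies $\lambda'\ge\lambda$ and $1-2\lambda'\ge\beta/2$. Therefore
$$R_{\lambda,T}(\widehat Z)\le R_{\lambda',T}(\widehat Z)\le k+\frac8\beta\log\big[(T+1)(j+2)(k+1)\big],$$
which implies (3). ∎

For bounded signals we can also reach the level $1/2$ itself. Suppose $|X_t|\le A$, and project $\widehat Z$ onto the ball of radius $A$. Its error energy is then at most $4A^2T$, so
$$R_{1/2,T}(\widehat Z)\le R_{1/2-\delta,T}(\widehat Z)+8\delta A^2T.$$
Using (3) with $\delta=\sqrt{(\log T)/T}$ gives, as $T\to\infty$,
$$R_{1/2,T}(\widehat Z)\le R^*_{1/2,T}+O\big(\sqrt{T\log T}\big).\tag{8}$$

### D. The Threshold Is Exact

Call $X$ a *block signal* if its restrictions to the intervals $[i,i+1)$ are independent draws from one finite prior with at least two atoms. A stream of independent bits is an example.

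**Theorem 5.** *Let $X$ be a block signal and let $0\le\lambda<\mu$. For a filter $Z$, put*
$$L_T(Z)=\max\big\{R_{\lambda,T}(Z)-R^*_{\lambda,T},\;R_{\mu,T}(Z)-R^*_{\mu,T}\big\}.$$
*If $\mu<1/2$, some filter has $L_T=O(\log T)$. If $\mu=1/2$, some filter has $L_T=O(\sqrt{T\log T})$. If $\mu>1/2$, there is $c>0$ such that $L_T(Z)\ge cT$ for every filter and every integer $T\ge1$.*

The first two assertions follow from (3) and (8). For the third we need to compare two levels under one probability law. Given a finite prior and its optimal filter $Z^*$ at level $\lambda$, define
$$dQ=e^{\lambda\|X-Z^*\|^2-\Gamma(\lambda)}\,dP.$$
By (2), the $Y$-marginal of $Q$ is $\mathcal E(Z^*)W$. Thus $d\nu=dY-Z^*dt$ defines a $Q$-Brownian motion in the filtration of $Y$.

**Lemma 6 (Change of Level).** *Let the prior be finite and let $\lambda,\mu\ge0$. For every bounded filter $Z$ there is a bounded filter $U$ such that*
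$$
\begin{aligned}
\log\mathbb E_Q\big[e^{(\mu-\lambda)\|X-Z\|^2}\,\big|\,Y\big]
={}&\Gamma(\mu)-\Gamma(\lambda)+\int(U-Z^*)\cdot d\nu\\
&-\Big(\frac12-\lambda\Big)\|U-Z^*\|^2+(\mu-\lambda)\|U-Z\|^2.
\end{aligned}\tag{9}
$$
*If $Z=Z^*$, $\mu>\lambda$, and the prior has at least two atoms, then $\kappa:=\mathbb E_Q\|U-Z^*\|^2$ is positive.*

*Proof.* Put $\epsilon=\mu-\lambda$ and $dI=dY-2\lambda Z^*dt=d\nu+\beta Z^*dt$. Let $\theta$ be the state driven by $I$. Then
$$Q(x\mid Y)\propto\pi(x)e^{\theta_T(x)-\beta\|x\|^2/2}.$$
Let $\theta'$ be the state driven by $dI'=dI-2\epsilon Z\,dt$, and let $U$ be its recommendation at level $\mu$. The left side of (9) equals $G_\mu(\theta'_T)+\epsilon\|Z\|^2-G_\lambda(\theta_T)$, where the subscript indicates the level. Two uses of (1) give
$$G_\lambda(\theta_T)=\Gamma(\lambda)+\int Z^*\cdot d\nu+\frac\beta2\|Z^*\|^2,$$
$$G_\mu(\theta'_T)=\Gamma(\mu)+\int U\cdot d\nu+\beta\langle U,Z^*\rangle-2\epsilon\langle U,Z\rangle-\Big(\frac\beta2-\epsilon\Big)\|U\|^2.$$
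Subtracting proves (9).

Now assume the further hypotheses, and suppose that $\kappa=0$. Then (9) says that
$$\mathbb E_Q\big[e^{\epsilon\|X-Z^*\|^2}\mid Y\big]=e^{\Gamma(\mu)-\Gamma(\lambda)}\qquad W\text{-almost surely}.\tag{10}$$
No filter has zero error, since $P$ is equivalent to $\pi\otimes W$. Hence $R^*_\mu\ge R^*_\lambda>0$, and the constant in (10) exceeds one. We will exhibit observations for which the left side tends to one.

Partition $[0,T]$ into consecutive intervals $J_1,\dots,J_m$ on which all signals are constant. Choose $e\in\mathbb R^d$ such that $v\mapsto e\cdot v$ separates the signal values. Let $x^*$ be the signal for which $(e\cdot x|_{J_1},\dots,e\cdot x|_{J_m})$ is lexicographically largest. For an integer $N$, take
$$dY=h_N\,dt+dB,\qquad h_N=N^{m+1-j}e\ \text{ on }J_j.$$
This law is equivalent to $W$, so (10) still holds.

Since $Z^*$ is bounded, $\theta_t(x)=\int_0^tx\cdot h_N\,ds+O(1)$, with a random bound independent of $N$. Let $t$ be interior to $J_j$. If $x$ differs from $x^*$ on one of $J_1,\dots,J_j$, then $\theta_t(x^*)-\theta_t(x)\to\infty$. The formula for $\nabla\Phi$ gives
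$$\partial_x\Phi(t,\theta)\le\text{const}\cdot e^{\theta_x-\max_{x'}\theta_{x'}},$$
so such an $x$ has vanishing weight in $Z^*_t$. Consequently $Z^*_t\to x^*_t$, and $\|Z^*-x^*\|\to0$ by bounded convergence. Likewise $Q(x^*\mid Y)\to1$. The left side of (10) tends to one, which is a contradiction. ∎

*Proof of Theorem 5 for $\mu>1/2$.* The expectation defining $\Phi(0,0)$ factors over blocks, so $\Gamma_T=T\Gamma_1$. The level-$\lambda$ filter $Z^*$ that treats each block separately is thus optimal, and $Q$ is a product over blocks. For $\lambda=0$ this is simply the conditional mean. We may assume that $|X_t|$, $|Z_t|$ and $|Z^*_t|$ are at most $A$.

First-order optimality gives $\mathbb E_Q\langle X-Z^*,h\rangle=0$ for every bounded filter $h$. Changing measure to $Q$ and using Jensen's inequality, we obtain
$$R_{\lambda,T}(Z)-R^*_{\lambda,T}\ge\mathbb E_Q\big[\|X-Z\|^2-\|X-Z^*\|^2\big]=\mathbb E_Q\|Z-Z^*\|^2.\tag{11}$$
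Next, $\|X-Z\|^2\ge\|X-Z^*\|^2-4A\sqrt T\,\|Z-Z^*\|$. Change measure again, and apply Jensen's inequality only to the expectation over $Y$:
$$\mu R_{\mu,T}(Z)\ge\Gamma_T(\lambda)+\mathbb E_Q\log\mathbb E_Q\big[e^{(\mu-\lambda)\|X-Z^*\|^2}\mid Y\big]-4A\mu\sqrt T\,\mathbb E_Q\|Z-Z^*\|.$$
Apply (9) to each block, and let $\kappa>0$ be the constant for one block. The first two terms on the right sum to $\Gamma_T(\mu)+T(\mu-\frac12)\kappa$. Together with (11), this gives
$$L_T(Z)+4A\sqrt{T\,L_T(Z)}\ge T\Big(1-\frac1{2\mu}\Big)\kappa.$$
The right side is a positive multiple of $T$, which proves the claim. ∎

## IV. Other Stochastic Results

Exponential costs are a proxy for the probability of a large error. They bound that probability from above. In principle, however, a filter with poor exponential moments could have a better tail at one chosen threshold. The next theorem limits this possibility for an arbitrary prior and a fixed horizon.

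**Theorem 7.** *Let $0<\delta\le\lambda$ and $\lambda+\delta<1/2$, and suppose that $\Gamma(\lambda+\delta)<\infty$. Put $b=1-2\lambda-2\delta$ and*
$$D_-=\frac{\Gamma(\lambda)-\Gamma(\lambda-\delta)-5/b}{\delta},\qquad D_+=\frac{\Gamma(\lambda+\delta)-\Gamma(\lambda)+5/b}{\delta}.$$
*Then every filter $Z$ satisfies*
$$P\big(\|X-Z\|^2\ge D_-\big)\ge\tfrac12\,e^{\Gamma(\lambda)-\lambda D_+}.\tag{12}$$

*Proof.* First let the prior be finite, so that $Z$ may be assumed bounded. Apply (9) twice: with level $\mu=\lambda-\delta$ and filter $Z$, and with level $\mu=\lambda+\delta$ and filter $Z^*$. In both cases the right side is at most
$$\Gamma(\mu)-\Gamma(\lambda)+M-\frac b2\langle M\rangle,\qquad M=\int(U-Z^*)\cdot d\nu,$$
where $\langle M\rangle=\|U-Z^*\|^2$.

Since $e^{bM-b^2\langle M\rangle/2}$ has $Q$-mean one, we have $M-\frac b2\langle M\rangle\le(\log8)/b$ outside an event of probability $1/8$. By the conditional Markov inequality, the exponent on the left of (9) exceeds the left side of (9) by more than $\log8$ with probability at most $1/8$.

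It follows that, with $Q$-probability at least $1/2$,
$$\|X-Z\|^2\ge D_-\quad\text{and}\quad\|X-Z^*\|^2\le D_+ .$$
This holds even with $5$ replaced by $2\log8<5$ in the definitions of $D_\pm$. On this event $dP/dQ\ge e^{\Gamma(\lambda)-\lambda D_+}$, which proves (12) with the smaller constant.

For a general prior, use Lemma 4(b) at the three levels. Draw $X$ from $\pi(\cdot\mid K_n)$, and let $Y^n$ be the observation of $[X]_n$. The law of $(X,Y^n)$ converges to $P$ in total variation. The three values of $\Gamma$ converge, and $\|X-[X]_n\|\le2^{-n}$. Apply the finite case to $Z(Y^n)$ and let $n\to\infty$. The gap between $2\log8$ and $5$ absorbs the change in the threshold. ∎

**Corollary 8 (Optimal Error Exponents).** *Suppose that $\Gamma_T(\lambda)/T$ converges to a finite limit $\gamma(\lambda)$ on $[0,\bar\lambda)$, where $\bar\lambda\le1/2$. Suppose also that $\gamma$ is differentiable on $(0,\bar\lambda)$ with strictly increasing derivative. Then, for every $\lambda\in(0,\bar\lambda)$ and $D=\gamma'(\lambda)$,*
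$$\lim_{T\to\infty}\frac1T\log P\big(\|X-\widehat Z\|^2\ge TD\big)=\lim_{T\to\infty}\frac1T\log\inf_ZP\big(\|X-Z\|^2\ge TD\big)=\gamma(\lambda)-\lambda D.$$
*Here $T$ runs through the integers and $\widehat Z$ is the filter of Theorem 2.*

*Proof.* Markov's inequality and (3) give the upper bound for $\widehat Z$. For the lower bound, apply Theorem 7 at a level $\lambda_1\in(\lambda,\bar\lambda)$. If $\delta$ is small, then $D_->TD$ for large $T$. Hence the lower limit for the infimum is at least
$$\gamma(\lambda_1)-\lambda_1\frac{\gamma(\lambda_1+\delta)-\gamma(\lambda_1)}\delta .$$
Let $\delta\downarrow0$ and then $\lambda_1\downarrow\lambda$. A monotone derivative is continuous, so the result follows. ∎

The competing filters in Corollary 8 may be designed for the particular $T$ and $D$. The filter $\widehat Z$ matches all of them without knowing either.

The hypotheses hold with $\bar\lambda=1/2$ for every block signal. Indeed, $\gamma=\Gamma_1$ is smooth by the formula for $\Phi(0,0)$. Equation (9) and Jensen's inequality give
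$$\Gamma_1(\mu)\ge\Gamma_1(\lambda)+(\mu-\lambda)\,\mathbb E_Q\|X-Z^*\|^2+\Big(\frac12-\mu\Big)\kappa,$$
where $\kappa\ge0$, and $\kappa>0$ for $\mu>\lambda$. Thus $\Gamma_1$ is strictly convex on $(0,1/2)$.

They also hold for the Ornstein–Uhlenbeck signal $dX=-aX\,dt+dB'$, with $X_0=0$ and $a>0$. The Gaussian solution [6] gives $R^*_{\lambda,T}=\int_0^TS_t\,dt$, where $\dot S=1-2aS-(1-2\lambda)S^2$ and $S_0=0$. Therefore
$$\gamma(\lambda)=\frac{\lambda}{a+\sqrt{a^2+1-2\lambda}}.$$

## V. Conclusion

For a signal in white Gaussian noise, one filter serves all risk levels below $1/2$ at a logarithmic price. For block signals, any level above $1/2$ forces a linear tradeoff with every other level. The exponent at which stochastic gradient descent is risk-sensitive optimal thus also marks the boundary of simultaneous optimality.

The filter is explicit for finitely many tasks with finite priors. In general it is obtained by compactness, and we make no claim about its computational cost. Discrete time with a fixed step size, non-Gaussian noise, and the estimation of quantities other than the observed signal remain to be treated.
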